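# The Worst Blind Scheduler for the $M^{[X]}/M/1$ Queue: How Far the Residual Busy Period Bound Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests made of parallel jobs can be modeled by a stable $M^{[X]}/M/1$ queue with geometric batch sizes. Under any work-conserving scheduler, the sojourn time of a batch is at most the residual busy period. For this queue, we determine how far that bound can be improved over the work-conserving schedulers that are blind to job sizes. For each deadline, we construct such a scheduler with the largest miss probability. For large deadlines, the worst miss probability of a job is asymptotic to $\Gamma$ times the busy period tail. The factor $\Gamma$ is an explicit function of the load and increases from $1$ to $2e^{-2G/\pi}=1.1163\ldots$, where $G$ is Catalan's constant. For an entire batch, the sharp factor is obtained as an expectation. It tends to $2e^{-2G/\pi}$ times the mean batch size as the load tends to $1$, while the factor given by the residual busy period diverges. A scheduler that does not depend on the deadline can come arbitrarily close to the sharp factor along a sequence of deadlines.

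## I. Introduction

A virtualized network function is executed as a batch of jobs, and it fails if its last job ends after a deadline. The order of execution is chosen by an operating system. That system usually does not know the job sizes, and the designer of the function may not know its scheduling rule. It is therefore useful to have a bound on the miss probability that holds for all such rules.

Guillemin, Quintuna Rodriguez and Simonian [1] model this situation by an $M^{[X]}/M/1$ queue with load $\varrho^*<1$ and geometric batches of mean size $1/(1-q)$. They use the inequalities $W\le\Omega\le\widetilde T$ between the sojourn time of a job, that of its batch, and the residual busy period. These hold for every work-conserving discipline. With $T$ the full busy period, they obtain
$$
\mathbb P(\widetilde T>x)\sim\frac{1+\sqrt{\varrho^*}}{1-\sqrt{\varrho^*}}\;\mathbb P(T>x),\qquad x\to\infty. \tag{1}
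$$
Both tails have order $x^{-3/2}e^{-\gamma x}$ for an explicit $\gamma>0$, and [1] proposes an approximation of this order for Processor-Sharing (PS). The PS tail was later found to have the smaller order $x^{-5/6}e^{-\gamma x-bx^{1/3}}$ [2]. This leaves open the best bound that is valid for all schedulers.

At the level of decay rates, the answer is known: $\gamma$ is the worst rate, and many disciplines have it [3], [4], [5]. Sharp multiplying factors have been obtained for the *best* scheduler [6]. For the worst one, the closest results that we know state that Last-Come First-Served (LCFS) is extremal for the variance and for the convex order [7], [8], [9]. In the $M/M/1$ queue, the convex order gives
$$
h\,\mathbb P(W>x)\le\mathbb E(T-x+h)^+ ,\qquad h>0,
$$
for schedulers that ignore job sizes. The choice $h=1/\gamma$ replaces the factor in (1) by $e$, whereas preemptive LCFS has factor $1$.

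We find the sharp factor, for single jobs and for batches. Call a scheduler *blind* if it is work-conserving and uses no advance knowledge of job sizes or arrivals. Some restriction of this kind is needed, because serving the longest remaining jobs first gives $\Omega=\widetilde T$. With maxima taken over blind schedulers $S$, we prove that
$$
\max_S\mathbb P_S(W>x)\sim\Gamma(\varrho^*)\,\mathbb P(T>x),\qquad
\max_S\mathbb P_S(\Omega>x)\sim C\,\mathbb P(T>x).
$$
The function $\Gamma$ is explicit and satisfies $1<\Gamma<2e^{-2G/\pi}$. Thus preemptive LCFS is not the worst scheduler for jobs, but for large deadlines none is worse by more than $11.7\%$. The factor $C$ is always smaller than the factor in (1). We bound it within a ratio of $2$ for all parameters, and show that it tends to $2e^{-2G/\pi}/(1-q)$ when $\varrho^*\to1$ with $q$ fixed.

Two ideas are borrowed. The extremal scheduler adapts the greedy rule for on-line interval scheduling [10] to a capacity that varies in time. The computation of $\Gamma$ rests on Spitzer's combinatorial lemma [11].

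Section II collects busy period estimates, and Section III constructs the worst scheduler. Sections IV and V treat jobs and batches, respectively. Section VI considers schedulers that do not depend on the deadline. Numerical values and conclusions follow in Sections VII and VIII.

## II. The model and its busy period

Batches arrive according to a Poisson process with rate $\varrho$. Their size $B$ is *geometric with ratio* $q\in[0,1)$, that is, $\mathbb P(B=k)=(1-q)q^{k-1}$ for $k\ge1$. Job sizes are i.i.d. exponential with mean $1$, and $0<\varrho^*=\varrho/(1-q)<1$. We set
$$
\theta=\sqrt{\varrho^*},\quad a=(1-q)\theta,\quad \gamma=(1-q)(1-\theta)^2,\quad p=q+\varrho,\quad r=\frac1{q+a}.
$$
Then $\varrho=a\theta$ and $1<r<1/p$. The rate $\gamma$ is denoted by $|\sigma_q^+|$ in [1]. We write $\Phi(x)=\mathbb P(T>x)$, and $c$ stands for positive constants that depend only on $\varrho$ and $q$.

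A blind scheduler divides the whole unit capacity among the jobs present. It may preempt and randomize. It may use the arrival times, batch sizes, completions and decisions observed so far in the current busy period. PS, FIFO, LCFS and round robin are examples.

Under such a scheduler, each job completes with intensity equal to its share of the capacity. All blind schedulers can therefore be built on the same arrival process and the same unit-rate Poisson process of *potential completions*. The number $N(t)$ of jobs present is then common to all of them, and the scheduler only determines which job leaves.

Probabilities for a typical job or batch are long-run fractions. Equivalently, they are ratios of mean counts over a busy period. By the PASTA property, a typical batch sees a stationary past.

We use the following facts from [1, Sects. II and III], which are classical for $q=0$.

- The busy period $T$ has density $\theta^{-1}t^{-1}e^{-(\gamma+2a)t}I_1(2at)$, where $I_k$ is the modified Bessel function. Its Laplace transform satisfies
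$$
\varrho\,T^*(s)+\frac{1-q}{T^*(s)}=s+1+\varrho-q. \tag{2}
$$
- The number $M$ of jobs in a busy period has an exponentially decaying tail, and $\mathbb E M=\mathbb ET=1/(1-p)$.
- If $N$ is stationary and independent of $B$, then $N+B$ is geometric with ratio $p$.

Consider the random walk on $\mathbb Z$ that starts at $0$ and jumps by $+1$ and by $-1$ at rate $a$ each. It is at $k$ at time $t$ with probability $\beta_k(t)=e^{-2at}I_k(2at)\le ct^{-1/2}$. Its hitting time $\tau_k$ of $k\ge1$ has density $k\beta_k(t)/t$. By convolution, the sum of $k$ independent copies of $T$ has density
$$
f_k(t)=\theta^{-k}e^{-\gamma t}\,\frac kt\,\beta_k(t),\qquad\text{so that}\quad \mathbb Ee^{-\gamma\tau_k}=\theta^k. \tag{3}
$$

Let $X_t$ be the number of jobs arrived in $(0,t]$ minus the number of potential completions. Let $V_k$ be its hitting time of $-k$, with $V_0=0$. The sequence $(V_k)$ has i.i.d. increments, and $T$ is distributed as $V_B$.

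**Lemma 1.** *We have $\mathbb Ee^{\gamma V_k}=r^k$ and, for all $k\ge1$ and $x\ge0$,*
$$
\mathbb P(V_k>x)\le c\,k r^k(1+x)^{-3/2}e^{-\gamma x}. \tag{4}
$$
*There is a constant $c_0>0$ such that, for fixed $k$ and large $x$,*
$$
\mathbb P(V_k>x)\sim c_0\,kr^k x^{-3/2}e^{-\gamma x},\qquad \Phi(x)\sim c_0\,\mathbb E(Br^B)\,x^{-3/2}e^{-\gamma x}.
$$

*Proof.* For $z>0$ with $qz<1$, we have $\mathbb Ez^{X_t}=e^{t\psi(z)}$, where
$$
\psi(z)=\frac{a^2}{z^{-1}-q}+z^{-1}-1-\varrho. \tag{5}
$$
Here $\psi(r)=-\gamma$ and $\psi'(r)=0$. Under the measure $\widehat{\mathbb P}$ with density $r^{X_t}e^{\gamma t}$, the process $X$ is therefore a centered compound Poisson process with finite variance.

All downward jumps equal $-1$. The hitting time theorem [12], applied to the jump chain, shows that $V_k$ has density
$$
\frac kt\,\mathbb P(X_t=-k)=r^ke^{-\gamma t}\,\frac kt\,\widehat{\mathbb P}(X_t=-k).
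$$
By recurrence under $\widehat{\mathbb P}$, the function $(k/t)\widehat{\mathbb P}(X_t=-k)$ has integral $1$. This gives the first claim.

By the local limit theorem, $\sqrt t\,\widehat{\mathbb P}(X_t=-k)$ is bounded uniformly in $k$ and $t$, and has a positive limit independent of $k$. Integration gives (4), which is trivial for $x\le1$, and the estimate for $V_k$. The estimate for $\Phi$ follows by dominated convergence. ∎

**Corollary 1.** *Let $H\ge1$ be a random integer and $Y\ge0$ a random variable with $\mathbb E[Hr^H(1+Y)^{3/2}e^{\gamma Y}]<\infty$. Suppose that, given $H=k$ and $Y$, the variable $\ell$ is distributed as $V_k$. Then*
$$
\lim_{x\to\infty}\frac{\mathbb P(\ell+Y>x)}{\Phi(x)}=\frac{\mathbb E(Hr^He^{\gamma Y})}{\mathbb E(Br^B)}.
$$

*Proof.* The ratio $\mathbb P(V_k>x-y)/\Phi(x)$ tends to $kr^ke^{\gamma y}/\mathbb E(Br^B)$. It is also at most $c\,kr^k(1+y)^{3/2}e^{\gamma y}$. For $y\le x$, this follows from (4) and $1+x\le(1+x-y)(1+y)$. For $y>x$, it follows from $1/\Phi(x)\le c(1+x)^{3/2}e^{\gamma x}$. Dominated convergence concludes. ∎

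## III. The worst scheduler for a given deadline

### A. A greedy rule

A *profile* consists of finitely many items and as many departure epochs. The items are numbered in the order of their arrival times $0=t_1\le t_2\le\cdots$. The departure epochs are distinct and differ from the arrival times. The right-continuous number $L(t)$ of items present is positive on $[0,T)$ and zero elsewhere. At each departure epoch, one of the items present must be removed.

Fix a deadline $x>0$. The *window* of item $i$ is $[t_i,t_i+x]$. An item is *late* if it stays longer than $x$, that is, if it is present throughout its window.

A set of items is *admissible* if each time $t$ belongs to at most $L(t)$ of their windows. Let $K_x(L)$ be the largest size of an admissible set. Whatever the removal order, the late items form an admissible set.

**Rule $R_x$.** If some item has age greater than $x$, remove the oldest item. Otherwise, remove the item that arrived last.

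**Lemma 2.** *Rule $R_x$ makes exactly $K_x(L)$ items late.*

*Proof.* We go through the departure epochs in order. We maintain a largest admissible set $\mathcal A$ that contains no item already removed on time by $R_x$.

Suppose that at epoch $d$ the rule removes an item $j\in\mathcal A$ on time. The $L(d)+1$ items present just before $d$ then all have $d$ in their window. One of them, say $i$, is therefore not in $\mathcal A$, and $t_i\le t_j$. Replace $j$ by $i$ in $\mathcal A$.

If $t\ge d$ lies in the window of $i$, it lies in that of $j$, so the constraint at $t$ still holds. If $t<d$, every member of the new set whose window contains $t$ is present at time $t$ under $R_x$. There are at most $L(t)$ such members. The new set is thus admissible.

After the last epoch, all members of $\mathcal A$ are late under $R_x$. ∎

In a busy period, the jobs form a profile with $L=N$. To treat batches, we *mark* one job in each batch and call the others *spare*. Give preemptive priority to the spare jobs, and let $F(t)$ and $Q(t)=N(t)-F(t)$ be the resulting numbers of spare and marked jobs. A marked job leaves only when $F=0$, so its batch ends with it. The marked jobs form a profile with $L=Q$ and the same duration $T$.

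**Proposition 1.** *In every busy period, a blind scheduler has at most $K_x(N)$ late jobs and at most $K_x(Q)$ late batches. For each of these two bounds, there is a blind scheduler that attains it in every busy period.*

*Proof.* The bound for jobs is clear. Let $Q_S(t)$ be the number of unfinished batches under a scheduler $S$. The process $N-Q_S$ is nonnegative. It increases by $B-1$ at an arrival and decreases by at most $1$ at a potential completion. By induction on these events, $N-Q_S\ge F$, that is, $Q_S\le Q$. The late batches are hence admissible for $Q$.

Conversely, one may always serve the item that $R_x$ would remove at the current time, giving priority to spare jobs in the case of batches. This is a blind scheduler, and Lemma 2 applies. ∎

### B. Counting the late items

We now express $K_x(L)$ through the LCFS order, which always removes the last item. The items present then form a stack. An item at height $k$ is present exactly during one connected component of $\{t: L(t)\ge k\}$.

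For a given item, we use the following notation, all of it relative to LCFS:

- $\ell$ is its sojourn time, and $n$ is the number of items beneath it;
- the $j$-th item beneath it arrived $u_j$ time units before it and leaves $v_j$ time units after it, with $u_0=v_0=0$.

Define its *slack* by
$$
Y=\min_{0\le j\le n}\,(u_j+v_{n-j}). \tag{6}
$$

**Lemma 3.** *If $T\le2x$, then $K_x(L)$ equals the number of items with $\ell+Y>x$. Moreover, $K_x(L)$ is at most $L(x)$, and at most twice the number of items with $\ell>x$.*

*Proof.* Every window contained in $[0,T)$ contains the time $x$. Hence $K_x(L)\le L(x)$.

Suppose that item $i$ has $\ell+Y>x$, and consider the intervals
$$
[\,t_i-u_j,\;t_i+\ell+v_{n-j}\,),\qquad 0\le j\le n.
$$
They arise by permuting the departure epochs of item $i$ and the $n$ items beneath it. They therefore cover each time $t$ at most $L(t)$ times. Each is longer than $x$, so $K_x(L)\ge n+1$.

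Each of these intervals also contains $x$, and so does their intersection $[t_i,t_i+\ell)$. Thus $i$ is the item at height $n+1$ at time $x$. It follows that at most $K_x(L)$ items have $\ell+Y>x$.

Conversely, let $1\le k=n+1\le K_x(L)$. Take an admissible set of size $k$, with arrival times $\alpha_0\ge\cdots\ge\alpha_n$. All its windows contain $x$, so
$$
L\ge k-j\ \text{ on }[\alpha_j,x],\qquad L\ge j+1\ \text{ on }[x,\alpha_j+x]. \tag{7}
$$
Let $i$ be the item at height $k$ at time $x$. By (7), we have $t_i-u_j\le\alpha_j$ and $t_i+\ell+v_{n-j}>\alpha_j+x$ for each $j$. Hence $\ell+Y>x$, which proves the equality.

Finally, take $k=K_x(L)$ and $j=\lfloor k/2\rfloor$ in (7). Then $L\ge\lceil k/2\rceil$ on $[\alpha_j,\alpha_j+x]$, so at least $\lceil k/2\rceil$ items have $\ell>x$. ∎

By Hölder's inequality,
$$
\mathbb E(M;\,T>2x)\le(\mathbb EM^4)^{1/4}\,\Phi(2x)^{3/4}=o(\Phi(x)). \tag{8}
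$$
Proposition 1 and Lemma 3 therefore give, for a typical item of either profile,
$$
\max_S\mathbb P_S(\text{the item is late})=\mathbb P(\ell+Y>x)+o(\Phi(x)). \tag{9}
$$

## IV. The sojourn time of a job

### A. Distribution of the slack

In this section the items are jobs, and we set $u_k=\infty$ for $k>n$.

Suppose that a typical job has $J$ jobs before it and $H-1$ jobs after it in its batch. Then
$$
\mathbb P(J=j,\,H=k)=\frac{\mathbb P(B=j+k)}{\mathbb EB}=(1-q)q^j\cdot(1-q)q^{k-1}.
$$
Thus $H$ is distributed as $B$ and is independent of $n$ and $(u_j)$.

The time $\ell$ is that needed by $N$ to decrease by $H$, and $v_j$ is the further time needed to decrease by $j$. By the strong Markov property, we may take $(v_j)$ to be a copy of $(V_j)$ independent of $H$, $\ell$, $n$ and $(u_j)$. Since $T$ is distributed as $V_B$, the increments of $(v_j)$ have Laplace transform
$$
h(s)=\frac{T^*(s)}{1-q+qT^*(s)}.
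$$

**Lemma 4.** *The sequence $(u_k)$ is a terminating renewal process with*
$$
g(s)=\mathbb E(e^{-su_1};\,u_1<\infty)=q+\varrho\,T^*(s).
$$
*In particular, $\mathbb P(n=k)=(1-p)p^k$. Given $n$, the $n$ finite gaps are i.i.d. with transform $g/p$.*

*Proof.* Let the job arrive at time $0$. Let $X'_t$ be $J$ plus the number of jobs arrived in $[-t,0)$, minus the number of potential completions there. The process $X'-J$ is a copy of $X$, independent of $J$.

Under LCFS, the jobs arrived since time $-t$ have priority over older ones, and so form a queue started empty at that time. The number of jobs of age at most $t$ beneath the tagged job is therefore $\max_{t'\le t}X'_{t'}$. Hence $u_k=\inf\{t:X'_t\ge k\}$.

The batch sizes are memoryless. Given $u_1,\dots,u_k$, all finite, the overshoot $X'_{u_k}-k$ is thus distributed as $J$. This proves the renewal property.

For $s\ge0$, put $z=1/(q+\varrho T^*(s))$. Then $z>1$ and $qz<1$, and (2) and (5) give $\psi(z)=s$. The martingale $e^{-st}z^{X'_t}$ is at most $1$ before $u_1$, is integrable at $u_1$, and tends to $0$ on $\{u_1=\infty\}$. Optional stopping gives $\mathbb Ez^J=g(s)\,z\,\mathbb Ez^J$. ∎

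**Lemma 5.** *Let $\tau_k'$ be an independent copy of $\tau_k$. For $\lambda\ge0$, the slack of a typical job satisfies*
$$
\log\mathbb Ee^{\lambda Y}=\sum_{k\ge1}\frac1k\Big(\mathbb E\,e^{\lambda\min(\tau_k,\tau_k')-\gamma(\tau_k+\tau_k')}-\theta^{2k}\Big). \tag{10}
$$
*In particular, $\mathbb Ee^{3\gamma Y/2}\le4$.*

*Proof.* Spitzer's lemma [11, Thm. 2.2] states the following. For real numbers $y_1,\dots,y_n$ and a uniform random permutation $\sigma$, the two variables
$$
\min_{0\le j\le n}\sum_{i\le j}y_{\sigma(i)}\qquad\text{and}\qquad\sum_{\mathcal C\text{ cycle of }\sigma}\min\Big(0,\sum_{i\in\mathcal C}y_i\Big)
$$
have the same distribution.

Condition on $n$. Let $\eta_1,\dots,\eta_n$ be the gaps of $(u_j)$, and let $\xi_1,\dots,\xi_n$ be the first $n$ gaps of $(v_j)$ in reverse order. Then
$$
Y=\sum_{i\le n}\xi_i+\min_{0\le j\le n}\sum_{i\le j}(\eta_i-\xi_i).
$$
The pairs $(\eta_i,\xi_i)$ are i.i.d. We may therefore shuffle them uniformly and apply Spitzer's lemma conditionally on their values. This shows that $Y$ is distributed as
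$$
\sum_{\mathcal C}\min\Big(\sum_{i\in\mathcal C}\eta_i,\ \sum_{i\in\mathcal C}\xi_i\Big).
$$

Put $e_k=\mathbb E(e^{\lambda\min(u_k,v_k)}\mid u_k<\infty)$. The cycle index formula reads $\sum_np^n\,\mathbb E\prod_{\mathcal C}e_{|\mathcal C|}=\exp\sum_kp^ke_k/k$. Multiplying by $1-p$ gives
$$
\log\mathbb Ee^{\lambda Y}=\sum_{k\ge1}\frac{p^k}k(e_k-1)=\int\big(e^{\lambda\min(u,v)}-1\big)\,\mu(du,dv),
$$
where $\mu=\sum_kk^{-1}\,\mathbb P(u_k\in du)\,\mathbb P(v_k\in dv)$ is a finite measure on $[0,\infty)^2$. Its double Laplace transform is
$$
-\log\big(1-g(s)h(s')\big)=-\log\big(1-\theta^2T^*(s)T^*(s')\big)+\log\Big(1+\frac{qT^*(s')}{1-q}\Big).
$$

Letting $s\to\infty$ shows that the last term is the transform of the restriction of $\mu$ to $\{u=0\}$. The integrand vanishes there. On $\{u>0\}$, the measure $\mu$ thus has density $\sum_kk^{-1}\theta^{2k}f_k(u)f_k(v)$, and (3) gives (10).

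For $\lambda=3\gamma/2$, the exponent in (10) is at most $-\gamma(\tau_k+\tau_k')/4$. Jensen's inequality gives $\mathbb Ee^{-\gamma\tau_k/4}\le\theta^{k/4}$. Hence $\mathbb Ee^{3\gamma Y/2}\le(1-\theta^2)/(1-\sqrt\theta)\le4$. ∎

### B. The sharp multiplying factor

**Proposition 2.** *For every $q\in[0,1)$ and $\varrho^*\in(0,1)$, the maximum over blind schedulers satisfies*
$$
\max_S\mathbb P_S(W>x)\sim\Gamma(\varrho^*)\,\mathbb P(T>x)
$$
*for large $x$, where*
$$
\Gamma(\varrho^*)=\exp\left[\sum_{k\ge1}\frac1{4k}\binom{2k}k^2\frac{(\varrho^*)^k}{(1+\sqrt{\varrho^*})^{4k}}\right]. \tag{11}
$$
*The function $\Gamma$ is continuous and strictly increasing on $[0,1]$, with $\Gamma(0)=1$ and $\Gamma(1)=2e^{-2G/\pi}$.*

*Proof.* By (9), Corollary 1 and Lemma 5, the estimate holds with factor $\mathbb Ee^{\gamma Y}$. For $\lambda=\gamma$, Equation (10) becomes
$$
\log\mathbb Ee^{\gamma Y}=\Sigma+\log(1-\theta^2),\qquad \Sigma=\sum_{k\ge1}\frac1k\,\mathbb Ee^{-\gamma\max(\tau_k,\tau'_k)}.
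$$
The reflection principle gives $\mathbb P(\tau_k\le t)=\beta_k(t)+2\sum_{j>k}\beta_j(t)$. Therefore
$$
\sum_{k\ge1}\beta_k(t)\,\mathbb P(\tau_k\le t)=\Big(\sum_{k\ge1}\beta_k(t)\Big)^2=\frac{(1-\beta_0(t))^2}4.
$$
The variable $\max(\tau_k,\tau_k')$ has density $2(k/t)\beta_k(t)\,\mathbb P(\tau_k\le t)$, so
$$
\Sigma=\int_0^\infty e^{-\gamma t}\,\frac{(1-\beta_0(t))^2}{2t}\,dt.
$$

Now write
$$
(1-\beta_0)^2=2(1-\beta_0)-(1-e^{-4at})+(\beta_0^2-e^{-4at}).
$$
By (3), the first term contributes $2\sum_k\theta^k/k=-2\log(1-\theta)$. Since $\gamma+4a=(1-q)(1+\theta)^2$, Frullani's integral shows that the second contributes $-\log\frac{1+\theta}{1-\theta}$. These add up to $-\log(1-\theta^2)$, and we are left with
$$
\log\mathbb Ee^{\gamma Y}=\int_0^\infty e^{-(\gamma+4a)t}\,\frac{I_0(2at)^2-1}{2t}\,dt.
$$
Insert $I_0(2y)^2=\sum_{k\ge0}\binom{2k}k^2y^{2k}/(2k)!$ and integrate term by term. As $a/(\gamma+4a)=\theta/(1+\theta)^2$, this gives (11).

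The ratio $\theta/(1+\theta)^2$ increases from $0$ to $1/4$, and the terms of (11) are uniformly $O(k^{-2})$. This gives monotonicity and continuity. To evaluate $\Gamma(1)$, we use
$$
\binom{2k}k4^{-k}=\frac2\pi\int_0^{\pi/2}\sin^{2k}\phi\,d\phi,\qquad \sum_{k\ge1}\binom{2k}k\frac{y^k}{k4^k}=2\log\frac2{1+\sqrt{1-y}}.
$$
They yield
$$
\log\Gamma(1)=\frac1\pi\int_0^{\pi/2}\log\frac2{1+\cos\phi}\,d\phi=-\frac4\pi\int_0^{\pi/4}\log\cos\phi\,d\phi=\log2-\frac{2G}\pi. \qquad ∎
$$

## V. The sojourn time of a batch

We now apply (9) to the profile $Q$. Let a typical batch of size $B$ arrive at time $0$. It finds $F$ spare jobs and $Q$ marked jobs, and we write $N=F+Q$.

We have $Q(t)\le N(t)$, with equality whenever a marked job leaves. Under LCFS, the marked job of the tagged batch therefore leaves when $N(t)$ first equals $Q$. The $j$-th marked job beneath it leaves when $N(t)$ first equals $Q-j$. Thus $\ell$ is the time needed by $N(t)$ to decrease by
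$$
H=F+B,
$$
and $(v_j)$ is again a copy of $(V_j)$, independent of the past, of $B$ and of $\ell$.

The number of marked jobs of age greater than $s$ at time $0$ is $\underline Q(s)=\inf_{-s\le t\le0}Q(t-)$. The slack (6) of the batch, which we denote by $Z$, is thus
$$
Z=\min_{s\ge0}\big(s+v_{\underline Q(s)}\big). \tag{12}
$$

**Proposition 3.** *The maximum over blind schedulers satisfies*
$$
\max_S\mathbb P_S(\Omega>x)\sim C\,\mathbb P(T>x),\qquad C=\frac{\mathbb E(Hr^He^{\gamma Z})}{\mathbb E(Br^B)}, \tag{13}
$$
*for large $x$. With $C_0=(1-q\theta^2)/(1-q\theta)^2$, we have*
$$
C_0<C\le\min\Big(2C_0,\ \frac{\Gamma(\varrho^*)}{1-q}\Big),\qquad C<\frac{1+\theta}{1-\theta}. \tag{14}
$$

*Proof.* Let $A$ be the time elapsed since the system was last empty. It is distributed as the variable $u_n$ of Lemma 4, so all its moments are finite. By (12), $Z\le\min(A,v_Q)$. Since $\mathbb Ee^{\gamma v_k}=r^k$,
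$$
\mathbb E\big[Hr^H(1+Z)^{3/2}e^{\gamma Z}\big]\le\mathbb E\big[(N+B)\,r^{N+B}(1+A)^{3/2}\big].
$$
The right side is finite by Hölder's inequality, because $N+B$ is geometric with ratio $p<1/r$. Corollary 1 and (9) give (13).

The spare jobs form an $M^{[X]}/M/1$ queue with batch rate $q\varrho$ and geometric batches of ratio $q$. Hence $H$ is geometric with ratio $q+q\varrho$. For a geometric variable $U$ with ratio $q+y<1/r$, a direct computation gives
$$
\frac{\mathbb E(Ur^U)}{\mathbb E(Br^B)}=\frac{1-y/(1-q)}{(1-y/a)^2}.
$$
This equals $C_0$ for $U=H$, and $(1+\theta)/(1-\theta)$ for $U=N+B$. In particular, Corollary 1 gives
$$
\mathbb P(\ell>x)\sim C_0\,\Phi(x). \tag{15}
$$

The four inequalities in (14) now follow.

- Since $Z>0$ whenever $Q\ge1$, we have $C>C_0$.
- The last claim of Lemma 3, together with (8) and (15), gives $C\le2C_0$.
- Each late batch contains a late job. Hence $\mathbb P_S(\Omega>x)\le\mathbb E(B)\,\mathbb P_S(W>x)$, and $C\le\Gamma(\varrho^*)/(1-q)$.
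- Since $Z\le v_Q$, we have $\mathbb E(Hr^He^{\gamma Z})\le\mathbb E(Hr^{N+B})<\mathbb E((N+B)r^{N+B})$. ∎

For $q=0$, batches are jobs and $C=\Gamma(\varrho^*)$. For $q>0$, the bound $\Gamma(\varrho^*)/(1-q)$ becomes exact in heavy traffic.

**Proposition 4.** *For fixed $q\in[0,1)$,*
$$
\lim_{\varrho^*\to1}C=\frac{2e^{-2G/\pi}}{1-q}.
$$

The proof is given in the Appendix. By (1), the residual busy period therefore overestimates the worst tail by a ratio asymptotic to $2e^{2G/\pi}(1-q)/(1-\varrho^*)$, when first $x\to\infty$ and then $\varrho^*\to1$.

## VI. Schedulers that do not depend on the deadline

Rule $R_x$ is tuned to one deadline. We now show that the factors $\Gamma$ and $C$ remain sharp when the scheduler is fixed before $x$ grows. In this section, time is counted from the start of a busy period.

**Lemma 6.** *For $i\ge1$ and $t>0$,*
$$
\mathbb P(N(t)=i,\ T>t)\le c\,i\,r^{-i}\,t^{-3/2}e^{-\gamma t}.
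$$

*Proof.* Consider the jobs of a busy period that arrive in $dt$ with $i$ jobs beneath them. By Lemma 4, their mean number is
$$
\mathbb E(M)\,\mathbb P(n=i,\,u_i\in dt)=\mathbb P(u_i\in dt).
$$
Counting only the first job of each batch shows that this is at least $\varrho\,\mathbb P(N(t)=i,\,T>t)\,dt$. By Lemma 4 and (3), the density of $u_i$ on $(0,\infty)$ is
$$
\sum_{j=1}^i\binom ijq^{i-j}\varrho^jf_j(t)\le c\,i\,(q+a)^i\,t^{-3/2}e^{-\gamma t}.
$$
The claim follows for almost every $t$, and then for every $t$ by continuity. ∎

**Proposition 5.** *Over blind schedulers $S$ that do not depend on $x$,*
$$
\max_S\ \liminf_{x\to\infty}\frac{\mathbb P_S(\Omega>x)}{\mathbb P(T>x)}=C_0,\qquad
\sup_S\ \limsup_{x\to\infty}\frac{\mathbb P_S(\Omega>x)}{\mathbb P(T>x)}=C.
$$
*The same holds for $W$, with $1$ and $\Gamma(\varrho^*)$ in place of $C_0$ and $C$.*

*Proof.* Let $L=Q$ for batches and $L=N$ for jobs. Under any blind scheduler, at most $\min_{[t-x,t]}L$ items of age greater than $x$ are present at time $t$. LCFS on the profile $L$ attains this bound for almost every $t$. Integrating over a busy period and taking means gives, for batches,
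$$
\int_x^\infty\mathbb P_S(\Omega>y)\,dy\le\int_x^\infty\mathbb P(\ell>y)\,dy.
$$
By (15), the lower limit is at most $C_0$, and LCFS on $Q$ attains this value. For jobs, $\ell$ is distributed as $T$, and the same argument gives $1$.

The upper limits are at most $C$ and $\Gamma(\varrho^*)$ by Propositions 3 and 2. To approach these values, fix an integer $m\ge1$ and a time $x_0\ge1$, and put $x_j=2^jx_0$. In each busy period, apply LCFS on $L$ until the first time $x_j$ at which $N(x_j)\le m$. Then apply $R_{x_j}$ until the busy period ends. For batches, spare jobs keep their priority throughout.

Take the deadline $x=x_k$. Rule $R_x$ coincides with LCFS up to time $x$. If the switch occurs at time $x$, our scheduler therefore makes $K_x(L)$ items late. Recall that $K_x(L)=0$ if $T\le x$, and that $K_x(L)\le N(x)$ if $x<T\le2x$. The mean number of late items thus falls short of $\mathbb EK_x(L)$ by at most
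$$
\mathbb E(M;\,T>2x)+\mathbb E\big(N(x);\,N(x)>m,\,T>x\big)+m\sum_{j<k}\mathbb P\big(N(x_j)\le m,\,T>x\big).
$$

For $t\le x/2$, the Markov property, Lemma 6 and (4) give
$$
\mathbb P(N(t)\le m,\,T>x)=\sum_{i=1}^m\mathbb P(N(t)=i,\,T>t)\,\mathbb P(V_i>x-t)\le c\,m^3t^{-3/2}\,\Phi(x).
$$
By (8) and Lemma 6 again, the shortfall divided by $\Phi(x_k)$ has upper limit at most
$$
c\sum_{i>m}i^2r^{-i}+c\,m^4x_0^{-3/2}
$$
as $k\to\infty$. This is arbitrarily small if we choose first $m$ and then $x_0$ large. ∎

Since $C>C_0$, a fixed scheduler that comes close to the worst case has a tail ratio that oscillates forever. The same is true for jobs, since $\Gamma>1$.

## VII. Numerical results

Table I gives rounded values of formulas (1), (11) and (14). All entries are multiplying factors of $\mathbb P(T>x)$ for large $x$. The second and fourth rows use parameters from the experiments of [1].

**Table I.** Worst-case factors and the residual busy period bound.

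| $q$ | $\varrho^*$ | Jobs: $\Gamma$ | Batches: lower bound $C_0$ | Batches: upper bound $\Gamma/(1-q)$ | Residual busy period |
|---|---|---|---|---|---|
| 0 | 0.7 | 1.110 | 1.00 | 1.11 (exact) | 11.24 |
| 0.3 | 0.3 | 1.078 | 1.30 | 1.54 | 3.42 |
| 0.3 | 0.9 | 1.115 | 1.43 | 1.59 | 37.97 |
| 0.7 | 0.7 | 1.110 | 2.97 | 3.70 | 11.24 |
| 0.7 | 0.99 | 1.116 | 3.33 | 3.72 | 398.0 |

The factor $\Gamma$ is already close to its limit at load $0.7$. For $q=0.3$ and load $0.9$, the residual busy period overestimates the batch tail of every blind scheduler by a ratio of more than $23$.

## VIII. Conclusion

For the $M^{[X]}/M/1$ queue with geometric batches, we have identified the best tail bound that holds for all blind schedulers. The order $x^{-3/2}e^{-\gamma x}$ of the residual busy period bound cannot be improved. Its multiplying factor can be improved at every load, by a ratio that diverges in heavy traffic. The sharp factors are $\Gamma(\varrho^*)$ for jobs and $C$ for batches, and explicit schedulers attain them.

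For dimensioning purposes, this gives one rule for all blind schedulers. For given $\varrho$ and $q$ and all sufficiently large $x$,
$$
\mathbb P_S(\Omega>x)\le1.117\;\mathbb E(B)\;\mathbb P(T>x).
$$
No number below $2e^{-2G/\pi}$ can replace $1.117$ at all loads.

For $q>0$ and a fixed load, we know $C$ only through the expectation (13) and the bounds (14). A closed form remains to be found.

## Appendix: Proof of Proposition 4

The upper bound follows from (14). Since $C_0\to1/(1-q)$, it is enough to prove that
$$
C\ge C_0\,\mathbb Ee^{\gamma Z}\qquad\text{and}\qquad\liminf_{\varrho^*\to1}\mathbb Ee^{\gamma Z}\ge\Gamma(1). \tag{16}
$$

**First inequality.** We use the Harris–FKG inequality for Poisson processes [13, Thm. 20.4]. It states that two bounded functions of a Poisson process are nonnegatively correlated if both increase with the points in a given set and decrease with the points outside it.

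A batch of size $b$ maps the state $(F,Q)$ to $(F+b-1,Q+1)$. A potential completion maps it to $(F-1,Q)$ if $F>0$, and to $(0,(Q-1)^+)$ otherwise. Both maps preserve the coordinatewise order. The first never lowers a coordinate, and the second never raises one.

Construct the stationary state as the increasing limit of systems started empty in the remote past. Then $F(t)$ and $Q(t)$ increase when batches are added and decrease when potential completions are added. Given $B$ and $(v_j)$, the same is true of $Hr^H$ and, by (12), of $e^{\gamma Z}$.

Apply the Harris–FKG inequality to truncations of these two variables, conditionally on $B$ and $(v_j)$. The first conditional mean depends only on $B$ and the second only on $(v_j)$, and these are independent. Monotone convergence gives $\mathbb E(Hr^He^{\gamma Z})\ge\mathbb E(Hr^H)\,\mathbb Ee^{\gamma Z}$, as required.

**Second inequality.** Construct the variables $n$, $(u_j)$ and $Y$ of a typical job from the same past and the same sequence $(v_j)$ as $Z$. Put $\underline N(s)=\inf_{-s\le t\le0}N(t-)$, which is the number of indices $1\le j\le n$ with $u_j>s$. For an integer $d\ge0$, define
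$$
Y_d=\min_{s\ge0}\big(s+v_{(\underline N(s)-d)^+}\big).
$$
Then $Y_d\le Y_0=Y$. On $\{n\ge d\}$, we have
$$
Y_d=\min_{0\le j\le n-d}(u_j+v_{n-d-j}).
$$
By Lemma 4, the event $\{n\ge d\}$ has probability $p^d$. Given this event, $n-d$ is distributed as $n$ and the gaps remain i.i.d., so $Y_d$ is distributed as $Y$.

Let $D$ be the largest value of $F(t)$ on $[-A,0)$, with $D=0$ if $A=0$. On $\{D\le d\}$, we have $\underline Q\ge(\underline N-d)^+$ and hence $Z\ge Y_d$. Hölder's inequality and Lemma 5 give
$$
\mathbb Ee^{\gamma Z}\ge\mathbb E(e^{\gamma Y_d};\,n\ge d)-\mathbb E(e^{\gamma Y};\,D>d)\ge p^d\,\Gamma(\varrho^*)-4^{2/3}\,\mathbb P(D>d)^{1/3}. \tag{17}
$$

Put $\varepsilon=1-p$, which tends to $0$, and take $d=\lceil\varepsilon^{-1/2}\rceil$. Then $p^d\to1$. By Lemma 4, $\mathbb EA=\varrho/\varepsilon^2$, so $\mathbb P(A>\varepsilon^{-3})\le\varepsilon$.

If $F(t)$ exceeds $d$ on $[-\varepsilon^{-3},0)$, it does so at the left endpoint or just after an arrival. The variable $F+B$ is geometric with ratio $q+q\varrho\le q(2-q)<1$. By stationarity, PASTA and a union bound,
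$$
\mathbb P(D>d)\le\varepsilon+(1+\varepsilon^{-3})\,\big(q(2-q)\big)^d\longrightarrow0.
$$
Inserting this in (17) proves the second inequality in (16). ∎
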